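# FedWindow: Bayes-Optimal Client Selection under High-Dimensional Gaussian Process Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation-based client selection models the losses of federated clients by a Gaussian process (GP) with a stationary client covariance, and chooses cohorts greedily, one round at a time. We solve the multi-round problem for a prior of this kind: the losses are isotropic Gaussian polynomials on the unit ball of $\mathbb R^d$, with an arbitrary known covariance between clients. Among all algorithms using $o(d)$ exact loss polls and gradients, we determine the best expected loss after any fixed number $T$ of rounds, up to $o(1)$. It is attained by a schedule fixed in advance and an explicit algorithm in which selected clients also evaluate gradients at earlier models.

We then show that a schedule is worth a random number $J$ of full-participation rounds, whose law is given by GP posterior variances. Depending on the kernel, the remaining error is governed by $\mathbb E\theta^J$ or by $1/(1+\mathbb EJ)$. This part assumes a nonzero linear term and excludes one critical case. In the second regime we find the sharp asymptotic constants of optimal and random selection for every covariance. We also give a schedule within a logarithmic factor of optimal that uses one gradient per selected client per round.

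## 1. Introduction

In federated learning (FL), only a small cohort of clients trains in each round. Tang et al. [1] proposed to choose it using the correlations between client losses. Their method, FedCor, models loss changes by a GP, relies on the covariance staying nearly constant, and greedily optimizes the predicted decrease in the next round.

This leaves the main questions about such a model open. What is the best selection over a whole run? Does it help to keep measuring losses? How much can correlations gain over random selection?

We answer these questions for a GP prior on the loss functions under which covariance stationarity holds exactly. The answer rests on two observations.

1. **Every move creates new uncertainty.** In high dimension, a step in a new direction adds a fresh component to the global gradient.
2. **Only later cohorts can resolve it.** The fraction still unknown is the GP posterior variance of the global loss, given all clients selected since that step.

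As a toy case, take two independent, equally important clients, one slot per round, and a rugged kernel (Sec. 4.2). Relative to full participation, random selection needs asymptotically twice as many rounds. Alternating between the clients needs $3/2$ times as many, and no algorithm in our model does better.

Our contributions, all under the prior and protocol of Sec. 3, are as follows.

1. We give an exact formula for the optimal loss under any covariance and any constraint on cohorts, with a matching algorithm (Theorem 1). Once the covariance is known, adaptive selection gains nothing as $d\to\infty$.
2. We reduce the convergence rate of every schedule to a Markov chain that depends on the client covariance and weights but not on the kernel (Theorem 2).
3. For rugged kernels, we characterize optimal and random selection (Theorem 3). When equal-variance clients form independent groups of identical members, optimal selection gains at most a factor of two. With complementary clients it can gain a factor linear in their number (Proposition 4).

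## 2. Related Work

Client selection has been based on local losses [2], gradient norms [3], clustering [4] and determinantal diversity [5]. The guarantees in these works concern particular rules or the variance of one round. The analysis in [1] gives an $O(1/T)$ bound for a proxy of FedCor on strongly convex losses. Lower bounds for finite sums and capped participation [6, 7] are worst cases over function classes. To our knowledge, the multi-round optimum for a given client covariance has not been determined before.

Our prior is a separable multi-task GP [8] whose components are spherical spin glasses. For a single such function, algorithms with orthogonal increments reach a threshold $A_\infty$ [9–11]. Huang and Sellke [12] show that Lipschitz algorithms cannot exceed it in even models. Benning and Döring [13] show that gradient-span methods progress deterministically on isotropic Gaussian functions. We take the threshold and the orthogonal increments from this literature. Our contribution is the dependence on the client covariance and the schedule.

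The conditioning in Appendix A follows Bolthausen [14] and resembles Trotter's tridiagonalization [15]. Our gradient estimate combines telescoping, as in SARAH [16], with Bayesian quadrature weights [17]. The doubling construction in Sec. 4.3 is familiar from minimum-latency problems [18], and the square-root bound in Proposition 4 from broadcast scheduling [19].

## 3. Preliminary

There are $N$ clients with weights $p_k>0$ summing to one. The goal is to minimize $L=\sum_kp_kl_k$ over the unit ball of $\mathbb R^d$.

**Assumption 1.** The losses are jointly centered Gaussian, with

$$
\operatorname{Cov}\big(l_k(w),l_j(w')\big)=\frac1d\,\Sigma_{kj}\,\xi(\langle w,w'\rangle),
\qquad \xi(q)=\sum_{m\ge1}\gamma_m^2q^m .
$$

Here $\xi$ is a polynomial, $\Sigma\succeq0$, and we normalize $p^\top\Sigma p=1$. The server knows $\xi$, $\Sigma$ and $p$.

The loss changes between any two fixed models then have covariance proportional to $\Sigma$. In [1] the randomness comes from the cohort, whereas here it comes from the losses.

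**Protocol.** Each round $t=1,\dots,T$ has two phases.

1. The server broadcasts models in the ball, adaptively, and sees all $N$ losses at each.
2. It requests exact client gradients at any models broadcast so far. The clients asked form the cohort $K_t$.

Finally it outputs a model $\hat w$ in the ball. All choices may be arbitrary measurable functions of the history and a random seed. An algorithm has *budget* $n$ if the number of distinct models, including $\hat w$, plus the number of gradients is at most $n$. We call $\mathbf K=(K_1,\dots,K_T)$ the *schedule*.

## 4. Methodology

Sec. 4.1 computes the value of a schedule, and Sec. 4.2 converts it into a convergence rate. Sec. 4.3 optimizes the schedule, and Sec. 4.4 interprets the result. The proofs are in the appendices.

### 4.1 Problem Formulation

Choose embeddings $a_k\in\mathbb R^N$ with $\langle a_k,a_j\rangle=\Sigma_{kj}$, and put $\bar a=\sum_kp_ka_k$. Let $\Pi_K$ project onto $\operatorname{span}\{a_k:k\in K\}$. If $\Pi_K\bar a=\sum_{k\in K}\lambda_ka_k$, define

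$$
L_K=\sum_{k\in K}\lambda_kl_k,\qquad e(K)=1-\|\Pi_K\bar a\|^2 .
$$

These are the GP prediction of $L$ from the clients in $K$ and its relative posterior variance.

For $0\le i\le t\le T$, write $\Pi_{i,t}$, $L_{i,t}$ and $e_{i,t}$ for these objects when $K$ is the *window* $K_{i+1}\cup\dots\cup K_t$. Thus $e_{t,t}=1$ and $L_{t,t}=0$. The number $e_{i,t}$ is nondecreasing in $i$ and nonincreasing in $t$. Put

$$
P_{t,i}=e_{i+1,t}-e_{i,t}\ge0\qquad(i<t).
$$

Given $0\le q_0\le\dots\le q_T\le1$, let $v_0=\xi'(q_0)$ and $v_i=\xi'(q_i)-\xi'(q_{i-1})$. Define

$$
R_t=\sum_{i\le t}v_i(1-e_{i,t})=\sum_{i<t}P_{t,i}\,\xi'(q_i). \tag{1}
$$

The two sums agree by summation by parts, and $0=R_0\le R_1\le\cdots$. Writing $\Delta q_t=q_t-q_{t-1}$, and likewise for other sequences, the *value* of the schedule is

$$
A(\mathbf K)=\max_{q}\ \sum_{t=1}^T\sqrt{\Delta q_t\,\Delta R_t}. \tag{2}
$$

No $R_t$ depends on $q_T$, so we may take $q_T=1$.

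**Algorithm 1 (FedWindow).** Fix a schedule, a maximizer $q$ in (2) and a unit vector $b_0$. Set $w_0=\sqrt{q_0}\,b_0$. In round $t$:

1. Each client in $K_t$ sends those of its gradients at $w_0,\dots,w_{t-1}$ that it has not yet sent.
2. The server forms $\hat g_t=\sum_{i<t}(\nabla L_{i,t}-\nabla L_{i+1,t})(w_i)$.
3. Let $b_t$ be the normalized component of $\hat g_t$ orthogonal to $b_0,\dots,b_{t-1}$. If it vanishes, use any unit vector orthogonal to them.
4. Set $w_t=w_{t-1}-\sqrt{\Delta q_t}\,b_t$.

**Theorem 1 (Exact value).** *Under Assumption 1, let $c_\xi=7\sqrt{\xi'(1)+\xi''(1)}$.*

*(a) Every algorithm with budget $n\le d$ and realized schedule $\mathbf K$ satisfies*

$$
\mathbb E\,L(\hat w)\ge-\mathbb E\,A(\mathbf K)-c_\xi\sqrt{n/d}.
$$

*(b) For every fixed schedule with $T<d$, Algorithm 1 has budget at most $(N+1)T+1$ and satisfies*

$$
\mathbb E\,|L(w_T)+A(\mathbf K)|\le c_\xi\sqrt{(T+1)/d}.
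$$

Suppose that $(N+1)T+1\le n=o(d)$ and that schedules are restricted to any nonempty family $\mathcal K$. The Bayes-optimal loss is then $-\max_{\mathbf K\in\mathcal K}A(\mathbf K)+o(1)$.

### 4.2 Modeling a Schedule with a Markov Chain

Consider a chain on $\{0,\dots,T\}$ that starts at $T$. From $t$ it jumps to $i<t$ with probability $P_{t,i}$, and it stops with probability $e_{0,t}$. Let $J$ be its number of jumps, and put

$$
Z(\mathbf K)=1+\mathbb EJ.
$$

Under full participation, $J=T$.

**Lemma 1.** *$Z$ is the maximum of $\sum_iv_i$ over all $v\ge0$ such that $\sum_{i\le t}v_ie_{i,t}\le1$ for every $t$. A maximizer is given by*

$$
z_t=1-\sum_{i<t}z_ie_{i,t}\in[0,1]. \tag{3}
$$

From now on assume $\gamma_1\neq0$, and let $\theta=\xi''(1)/\xi'(1)$.

- The kernel is *benign* if $0<\theta<1$. In this case put $A_\infty=\sqrt{\xi'(1)}$.
- It is *rugged* if $\theta>1$. In this case let $q_*\in(0,1)$ be the unique solution of $q\xi''(q)=\xi'(q)$, and put

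$$
A_\infty=q_*\sqrt{\xi''(q_*)}+\int_{q_*}^1\!\sqrt{\xi''},
\qquad
\kappa_\xi=\frac14\Big(\int_{q_*}^1(\xi''')^{1/2}(\xi'')^{-1/4}\Big)^2 .
$$

In both cases $A_\infty$ is the centralized threshold of [11, Theorem 6]. We study the gap $\Gamma(\mathbf K)=A_\infty-A(\mathbf K)$.

**Theorem 2 (What a schedule is worth).** *The following hold for all $N,\Sigma,p,T$ and $\mathbf K$.*

*(a) If $\xi$ is benign and $0<\theta'<\theta$, there is $c=c(\xi,\theta')>0$ such that*

$$
c\;\mathbb E\,(\theta')^{J}\le\Gamma\le A_\infty\,\mathbb E\,\theta^J .
$$

*(b) If $\xi$ is rugged, then $c_1/Z\le\Gamma\le c_2/Z$, where $c_1,c_2>0$ depend only on $\xi$.*

*(c) Fix a rugged $\xi$, and suppose that every $W$ consecutive cohorts cover all clients. Along any sequence of such instances with $W/\sqrt Z\to0$,*

$$
\Gamma=(\kappa_\xi+o(1))/Z .
$$

For rugged kernels, client selection therefore reduces to maximizing $Z$, an objective that does not involve $\xi$.

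### 4.3 Client Selection Strategy

Now restrict cohorts to at most $C<N$ clients, and define

$$
\Lambda=\sum_{j\ge0}\ \min_{|K|\le jC}e(K),\qquad H=\lceil\log_2(N/C)\rceil .
$$

For an ordering of the clients, let $\epsilon_m$ be the value of $e$ on the first $\min(m,N)$ of them. Put $\Lambda_{\rm ord}=\sum_{j\ge0}\epsilon_{jC}$.

**Algorithm 2 (Nested selection).** Let $B_s$ consist of the first $\min(2^sC,N)$ clients. Run Algorithm 1 for $\lfloor T/2\rfloor$ *stages*, as follows.

1. Stage $j$ uses $B_s$ for the largest $s\in\{1,\dots,H\}$ such that $H2^s$ divides $j$. If there is no such $s$, it uses $B_0$.
2. The stage is carried out in at most $2^s$ rounds, with the model held fixed.
3. Each selected client sends only its gradient at the current model.

Appendix B.4 shows that these gradients determine $\hat g_t$.

**Theorem 3 (Optimal selection).** *Let $\xi$ be rugged.*

*(a) If $T\ge N/C$, every schedule has $\Gamma\ge c_1\Lambda/(2T)$. Algorithm 2 uses at most $T$ rounds, and its stage schedule has $\Gamma\le4c_2H\Lambda_{\rm ord}/T$. Some ordering has $\Lambda_{\rm ord}\le4\Lambda$.*

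*(b) Fix $\Sigma,p,C$. The limit $\nu^*=\lim_{T\to\infty}T/\max_{\mathbf K}Z(\mathbf K)$ exists and lies in $[\Lambda,16H\Lambda]$, and*

$$
\min_{\mathbf K}\Gamma(\mathbf K)=(\kappa_\xi\nu^*+o(1))/T .
$$

*(c) Suppose instead that cohorts are drawn in advance, independently from a fixed law that can select every client. Then almost surely*

$$
\Gamma=(\kappa_\xi\nu_{\rm rand}+o(1))/T,
\qquad
\nu_{\rm rand}=\sum_{j\ge0}\mathbb E\,e(K_1\cup\dots\cup K_j).
$$

Thus $\nu^*$ and $\nu_{\rm rand}$ are exact slowdown factors relative to full participation. Their ratio is the gain from selection when both sides use the best optimizer.

### 4.4 Insights into the Selection Strategy

**(i) One round.** FedCor scores its first client by $\sum_ip_i\sigma_ir_{ik}=\langle\bar a,a_k\rangle/\|a_k\|$, apart from an annealing factor [1, Lemma 2]. After conditioning on a set $K$, the square of its score is $e(K)-e(K\cup\{k\})$. For $T=1$, the value (2) is proportional to $\sqrt{1-e(K_1)}$. Up to sign and annealing, FedCor is therefore greedy for the correct one-round objective.

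**(ii) Many rounds.** For $C=1$, the jump probabilities $P_{t,i}$ are these same squared scores, with the conditioning done in reverse chronological order. Repeating one cohort $K$ gives $z_t=(1-e(K))^t$, so $Z\le1/e(K)$ however long training lasts. Cohorts must rotate unless $e(K)=0$. Algorithm 2 turns any ordering, including FedCor's greedy one, into a rotation with a guarantee.

**(iii) Local steps.** A method with $E$ local gradient steps inside the ball fits our protocol with each cohort repeated $E$ times. By subadditivity (Appendix B.1), it has $Z\le1+\sum_t\min\{E,1/e(K_t)\}$.

## 5. Examples

**Proposition 4.**

*(a) If $e(K)$ depends only on $|K|$, round robin attains $\nu^*=\Lambda$. For independent clients with equal weights and variances and $C\mid N$, this equals $(N/C+1)/2$, while uniform selection gives $N/C$.*

*(b) Suppose that the clients have equal variances and form independent groups of identical clients. Let $\pi_c$ be the total weight of group $c$, and put $G=1/\sum_c\pi_c^2$. If each round samples $C$ clients independently from $p$, then*

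$$
\tfrac12(1+G/C)\le\nu^*\le\nu_{\rm rand}\le1+G/C .
$$

*(c) For $C=2$ and every $N\ge4$, there is an instance with $\nu^*=1$ on which uniform selection has $\nu_{\rm rand}\ge(N-1)/16$. All its clients have the same weight, the same variance and the same covariance with $L$.*

As an illustration, idealize the one-label-per-client setting of [1] as ten independent groups of ten identical clients, with $C=10$. Then $\nu^*=1$. Uniform selection gives $\big(1-\binom{90}{10}/\binom{100}{10}\big)^{-1}\approx1.49$.

## 6. Conclusion and Future Work

Under a high-dimensional GP prior with stationary client covariance, the value of a schedule is determined by the posterior variances of its windows. This yields the Bayes-optimal algorithm and, for rugged kernels, the exact gain over random selection.

The results are average-case, and they assume exact gradients and a known $\Sigma$. We do not give an efficient method for finding the best schedule or ordering. Theorem 2 omits the cases $\theta=1$ and $\gamma_1=0$, although Theorem 1 covers them. We also do not know whether the logarithm in Theorem 3(a) is necessary with one gradient per selected client.

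## Appendix A. Theoretical Analysis

### A.1 A Normal Form for the Losses

For multi-indices $\alpha$ with $|\alpha|<\deg\xi$, define the feature map

$$
\psi(x)_\alpha=\gamma_{|\alpha|+1}\sqrt{(|\alpha|+1)!/\alpha!}\;x^\alpha .
$$

Then $\langle\psi(x),\psi(x')\rangle=\xi'(\langle x,x'\rangle)$. Let $F_i$ be the coordinate subspace of the $\alpha$ supported in $[i]$. Projecting $\psi(x)$ onto $F_i$ gives $\psi(x_1,\dots,x_i,0,\dots)$.

An *exploration* adaptively builds orthonormal vectors $b_1,\dots,b_n$. After step $i$ it learns all the losses on $V_i=\operatorname{span}(b_1,\dots,b_i)$. We identify points of $V_i$ with their coordinates. There are two kinds of step.

- **Free step.** Choose any unit vector $b_i\perp V_{i-1}$, and set $u_i=0$.
- **Query step.** Request $\sum_j\lambda_j\nabla l_{k_j}(x^j)$ with all $x^j\in V_{i-1}$. Its *feature* is $y=\sum_j\lambda_ja_{k_j}\otimes\psi(x^j)$. Let $u_i$ be the normalized component of $y$ orthogonal to the earlier $u$'s. Let $b_i$ be the normalized component of the answer orthogonal to $V_{i-1}$.

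If $y$ lies in the span of the earlier $u$'s, the proof below shows that the answer is already known and lies in $V_{i-1}$. We then treat the step as free.

**Lemma 2.** *Put $c_i(x)=\langle u_i,\bar a\otimes\psi(x)\rangle$. Every exploration with $n\le d$ satisfies*

$$
\mathbb E\sup_{\|x\|\le1}\Big|L\Big(\sum_ix_ib_i\Big)-\sum_ix_ic_i(x)\Big|\le c_\xi\sqrt{n/d}.
$$

*Proof.* Realize $l_k=\langle a_k,f\rangle$, where

$$
f(x)=d^{-1/2}\sum_{1\le|\beta|\le\deg\xi}\gamma_{|\beta|}\sqrt{|\beta|!/\beta!}\;g_\beta\,x^\beta
$$

and the $g_\beta\in\mathbb R^N$ are independent standard Gaussians. A change of orthonormal basis acts orthogonally on the array $(g_\beta)$.

After step $i$, complete the basis measurably and reveal all $g_\beta$ supported in $[i]$. The entries $d^{-1/2}g_{\alpha+1_j}$, with $\alpha$ supported in $[i]$ and $j>i$, form a matrix $G_i:\mathbb R^N\otimes F_i\to V_i^\perp$. For $x\in V_i$, differentiation shows that the $V_i^\perp$ component of $\nabla l_k(x)$ is $G_i(a_k\otimes\psi(x))$. Its $V_i$ component is already known.

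We claim that, given the history, the unrevealed coefficients are independent standard Gaussians conditioned only on $G_iu_j=0$ for $j\le i$. This law is invariant under rotations of $V_i^\perp$.

The claim holds for $i=0$. Suppose it holds for $i-1$. A query step reveals exactly $G_{i-1}u_i$. This vector is $\mathcal N(0,I/d)$ on $V_{i-1}^\perp$. It is independent of the remaining components, whose law is still rotation invariant. We may therefore rotate so that it equals $\chi_ib_i$, where $d\chi_i^2$ is chi-squared with $d-i+1$ degrees of freedom. For a free step, put $\chi_i=1$.

Next reveal the coefficients whose largest index is $i$. Those with $\beta_i\ge2$ are standard Gaussian. Those with $\beta_i=1$ form the vector

$$
\sqrt d\,\chi_iu_i+\big(\text{a standard Gaussian projected orthogonally to }u_1,\dots,u_i\big). \tag{4}
$$

The constraints act separately on each row of $G_{i-1}$. On the remaining rows they say precisely that $G_iu_j=0$ for $j\le i$. This proves the claim.

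Take fresh independent standard Gaussians $\eta_{ij}$ for $j\le i$. In (4), replace $\sqrt d\,\chi_iu_i$ by $\sum_{j\le i}\eta_{ij}u_j$. The modified coefficients of each step are standard Gaussian and independent of those of earlier steps. They therefore define a copy $\tilde f$ of $f$ restricted to $\mathbb R^n$, and

$$
L\Big(\sum_ix_ib_i\Big)=\sum_i\chi_ix_ic_i(x)+\langle\bar a,\tilde f(x)\rangle-d^{-1/2}\sum_{j\le i}\eta_{ij}x_ic_j(x).
$$

Bessel's inequality gives $\sum_ic_i(x)^2\le\xi'(1)$. The three error terms are bounded as follows.

- Since $|\chi_i-1|\le|\chi_i^2-1|$, the chi-squared mean and variance give $\mathbb E\max_i|\chi_i-1|\le n/d+\sqrt{2n/d}$.
- A square standard Gaussian matrix of order $n$ has expected norm at most $2\sqrt n$. By Jensen's inequality, so does its triangular part $\eta$.
- On the ball, unit directional derivatives of $\langle\bar a,\tilde f\rangle$ have variance at most $(\xi'(1)+\xi''(1))/d$. The Sudakov–Fernique comparison with a linear process, together with $\tilde f(0)=0$, gives $\mathbb E\sup|\langle\bar a,\tilde f\rangle|\le2\sqrt{(\xi'(1)+\xi''(1))n/d}$.

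Adding these bounds proves the lemma. ∎

### A.2 Delaying Information Does Not Help

**Lemma 3.** *If $0=r_0\le\dots\le r_T$ and $r_t\le R_t(q)$ for all $t$, then $\sum_t\sqrt{\Delta q_t\Delta r_t}\le A(\mathbf K)$.*

*Proof.* Discard the increments $\Delta r_t$ for which $\Delta q_t=0$. This preserves the hypotheses and the sum. Then $r_t=r(q_t)$ for the continuous piecewise linear interpolant $r$, extended by constants to $[0,1]$. The sum equals $\int_0^1\sqrt{r'}$.

Define $\tilde q_0=q_0$ and, recursively,

$$
\tilde q_t=\max\{s\le1:r(s)\le R_t(\tilde q)\}.
$$

By the second form of (1), $R_t$ is nondecreasing in each of $q_0,\dots,q_{t-1}$. Induction gives $\tilde q_t\ge q_t$ and $\tilde q_t\ge\tilde q_{t-1}$.

Whenever $\tilde q_{t-1}<1$, we have $r(\tilde q_{t-1})=R_{t-1}(\tilde q)$. Hence $\Delta R_t(\tilde q)\ge r(\tilde q_t)-r(\tilde q_{t-1})$. Cauchy–Schwarz on each interval shows that the objective (2) at $\tilde q$ is at least $\int_0^1\sqrt{r'}$. ∎

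Suppose that $q_0=0$, $q_T=1$, and $r$ is Lipschitz and nondecreasing with $r(0)=0$. Lemma 3 and Cauchy–Schwarz give

$$
r(q_t)\le R_t\ \text{ for all }t
\quad\Longrightarrow\quad
A(\mathbf K)\ge\int_0^1\sqrt{r'} . \tag{5}
$$

### A.3 Proof of Theorem 1

**(a)** Simulate the algorithm by an exploration. Use a free step to bring each new model, including $\hat w$, into the span. Use a query step for each gradient. Pad with free steps to length $n$.

For $t<T$, let $U_t$ be the span just after the broadcasts of round $t+1$, and let $U_T=V_n$. Let $x$ be the coordinates of $\hat w$, and put

$$
q_t=\sum_{i:\,b_i\in U_t}x_i^2,\qquad r_t=\sum_{i:\,b_i\in U_t}c_i(x)^2 .
$$

Then $r_0=0$. Moreover, $r_t$ is the squared norm of the projection of $\bar a\otimes\psi(x)$ onto the span of the features queried in rounds $1,\dots,t$.

Let $E_0=F_{\dim U_0}$ and $E_i=F_{\dim U_i}\ominus F_{\dim U_{i-1}}$. The component of $\psi(x)$ in $E_i$ has squared norm $v_i$. A feature queried in round $s$ lies in $a_k\otimes(E_0\oplus\dots\oplus E_{s-1})$ for some $k\in K_s$. So all features queried up to round $t$ lie in

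$$
\bigoplus_{i<t}\ \operatorname{range}(\Pi_{i,t})\otimes E_i .
$$

Projecting onto this larger space gives $r_t\le\sum_{i<t}(1-e_{i,t})v_i=R_t$.

By Cauchy–Schwarz and Lemma 3, on every sample path,

$$
\Big|\sum_ix_ic_i(x)\Big|\le\sum_t\sqrt{\Delta q_t\Delta r_t}\le A(\mathbf K).
$$

Lemma 2 completes the proof.

**(b)** Algorithm 1 is an exploration with one free step $b_0$ and the $T$ queries $\hat g_t$. Put $\varphi_0=\psi(w_0)$ and $\varphi_i=\psi(w_i)-\psi(w_{i-1})$. Since $\langle w_i,w_j\rangle=q_{\min(i,j)}$, these vectors are orthogonal and $\|\varphi_i\|^2=v_i$.

By summation by parts, the feature of $\hat g_t$ is $y_t=\sum_{i<t}\Pi_{i,t}\bar a\otimes\varphi_i$. The projections increase with $t$, so

$$
\langle y_s,y_t\rangle=R_{\min(s,t)},\qquad
\langle y_t,\bar a\otimes\psi(w_T)\rangle=R_t .
$$

Thus $u_t=(y_t-y_{t-1})/\sqrt{\Delta R_t}$, or $u_t=0$ if $\Delta R_t=0$. In either case $c_t(w_T)=\sqrt{\Delta R_t}$. The coordinate of $w_T$ along $b_t$ is $-\sqrt{\Delta q_t}$, so the main term in Lemma 2 is exactly $-A(\mathbf K)$. The algorithm uses $T+1$ models and at most $NT$ gradients. ∎

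## Appendix B. Selection Criterion and Convergence Analysis

### B.1 Proof of Lemma 1

Let $o_t$ be the probability that the chain visits $t$, so that $Z=\sum_to_t$. The chain leaves $\{i,\dots,T\}$ exactly once, by jumping or stopping. From $t$ it does so with probability $e_{i,t}$. Hence $\sum_{t\ge i}o_te_{i,t}=1$, and every feasible $v$ satisfies

$$
\sum_iv_i=\sum_to_t\sum_{i\le t}v_ie_{i,t}\le Z .
$$

Equality holds for $z$. Subtracting consecutive instances of (3) gives $z_t=\sum_{i<t}z_i(e_{i,t-1}-e_{i,t})$ for $t\ge1$. By induction, $0\le z_t\le1$. ∎

For an interval $I$ of indices, let $Z(I)$ be the value of the same program restricted to $I$. We use three consequences.

- **(F1)** If $v_t=0$, the constraint at $t$ follows from the constraint at $t-1$.
- **(F2)** Restriction preserves feasibility. So $Z(I)\ge\sum_{t\in I}z_t$, and $Z(\cdot)$ is subadditive over adjacent intervals.
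- **(F3)** If every $W$ consecutive cohorts cover all clients, then $k$ disjoint intervals satisfy $\sum_cZ(I_c)\le Z+kW$.

For (F3), take a maximizer on each interval and set its last $W$ entries to zero. These vectors combine into a feasible one, because $e_{i,t}=0$ for $t-i\ge W$.

### B.2 Proof of Theorem 2(a)

Rescale so that $\xi'(1)=1$. Put $X_t=1-q_t$ and $Y_t=1-R_t$. By (1),

$$
Y_t=e_{0,t}+\sum_{i<t}P_{t,i}\big(1-\xi'(q_i)\big). \tag{6}
$$

For the chain started at $t$, the generating function $M_t(\theta)=\mathbb E\theta^J$ satisfies $M_t=e_{0,t}+\theta\sum_{i<t}P_{t,i}M_i$.

**Upper bound.** Choose $q_0=0$ and $q_t=R_t$. Then $A\ge q_T$. Since $1-\xi'(q)\le\theta(1-q)$, induction in (6) gives $X_t\le M_t(\theta)$. So $\Gamma\le M_T(\theta)$.

**Lower bound.** For a maximizer with $q_T=1$,

$$
2\Gamma=q_0+\sum_t\big(\sqrt{\Delta q_t}-\sqrt{\Delta R_t}\big)^2+Y_T .
$$

The triangle inequality for the tails of the two sequences gives $|\sqrt{X_t}-\sqrt{Y_t}|\le\sqrt{2\Gamma}$. Thus $X_t\ge(1-\varepsilon)Y_t-2\Gamma/\varepsilon$ for every $\varepsilon\in(0,1)$.

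Choose $\varepsilon$ so that $\theta''=\theta'/(1-\varepsilon)<\theta$. Choose $\delta\in(0,1]$ so that $1-\xi'(1-X)\ge\theta''\min(X,\delta)$ on $[0,1]$. With $\tau=2\Gamma/(\varepsilon(1-\theta'))$, we obtain

$$
1-\xi'(q_i)+\tau\ge\theta'\min(Y_i+\tau,\delta).
$$

Induction in (6) now gives $\min(Y_t+\tau,\delta)\ge\delta M_t(\theta')$. At $t=T$ this yields $2\Gamma+\tau\ge\delta M_T(\theta')$. ∎

### B.3 Proof of Theorem 2(b) and (c)

Ruggedness implies $\xi'''>0$ on $(0,1]$. Define $\bar r(q)=\xi''(q_*)q$ on $[0,q_*]$ and $\bar r=\xi'$ on $[q_*,1]$. Then $\bar r<\xi'$ on $[0,q_*)$ and $A_\infty=\int_0^1\sqrt{\bar r'}$. Put

$$
\omega=\frac1{2\sqrt{\bar r'}},\qquad
\zeta=-\omega'=\frac{\xi'''}{4(\xi'')^{3/2}}\ \text{ on }(q_*,1),\qquad
\mu(dq)=\xi''(q)\,dq .
$$

Then $\kappa_\xi=(\int_{q_*}^1\sqrt{\zeta\xi''})^2$. We will also use the identity

$$
\xi'(q_t)-R_t=\sum_{i\le t}v_ie_{i,t}. \tag{7}
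$$

**Lower bound in (b).** Take a maximizer with $q_T=1$. Let $r$ be the lower convex hull of the origin and the points $(q_t,R_t)$. It is nondecreasing. Cauchy–Schwarz between consecutive vertices gives $\int_0^1\sqrt{r'}\ge A$.

Let $Q_0=[0,q_0]$ and $Q_t=(q_{t-1},q_t]$. On $Q_t$ we have $r\le R_t\le\xi'$, so $h=\xi'-r\ge0$. Concavity of the square root and integration by parts give

$$
\Gamma\ge\int_0^1\omega\,(\bar r'-r')=\omega(1)h(1)+\int_{q_*}^1\zeta h\ge\int_{q_*}^1\zeta h . \tag{8}
$$

For $\lambda>0$, let $v'_t=\mu\{q\in Q_t:h(q)\le\lambda\}$. Then $v'_t\le v_t$ and $v'_0\le\lambda$. If $t\ge1$ and $v'_t>0$, then

$$
v'_t\le\lambda+R_t-\xi'(q_{t-1})=\lambda-\sum_{i<t}v_ie_{i,t}.
$$

By (F1), $v'/\lambda$ is feasible. So for every index interval $I$,

$$
\mu\Big\{q\in\bigcup_{t\in I}Q_t:\ h(q)\le\lambda\Big\}\le\lambda Z(I). \tag{9}
$$

Take all indices and $\lambda=\mu([q_*,1])/(2Z)$. Then $h>\lambda$ on at least half of the $\mu$-mass of $[q_*,1]$. Since $\zeta/\xi''$ is bounded below there by a positive constant, (8) gives $\Gamma\ge c_1/Z$.

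**Upper bound in (b).** Let $\eta=2\xi'(1)/(\xi'(0)Z)$. We show that $\Gamma\le\eta A_\infty$. We may assume $\eta<1$, so $Z>2$.

Let $s\ge1$ be the first index with $\sum_{i\le s}z_i\ge Z/2$. Keep $q_t=0$ for $t<s$. For $t\ge s$, take $v_t$ proportional to $z_t$, scaled so that $q_T=1$. The scale factor is at most $2(\xi'(1)-\xi'(0))/Z$.

For $t\ge s$, (3) gives $1\ge e_{0,t}\sum_{i\le t}z_i$, so $e_{0,t}\le2/Z$. Hence (7) is at most $2\xi'(1)/Z\le\eta\,\xi'(q_t)$. We can therefore apply (5) with $r=(1-\eta)\bar r$, which gives $A\ge(1-\eta)A_\infty$.

**Lower bound in (c).** Use $h$ from the lower bound in (b). Fix a small $\varepsilon>0$ and put $\tilde h=h+\varepsilon/Z$. Since $r$ is convex,

$$
0\le h(q+s)\le h(q)+h'(q)s+\xi'''(1)s^2/2
$$

wherever $h'(q)$ exists. Taking $s=\pm Z^{-1/2}$ shows that $|(\log\tilde h)'|=O_\varepsilon(\sqrt Z)$ on $[q_*,1-\varepsilon]$ for large $Z$.

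Divide $(q_*,1-\varepsilon]$ into $k$ equal cells, where $\sqrt Z\ll k\ll Z/W$. On each cell, $\tilde h$ is constant up to a uniform factor $1+o(1)$.

Let $I_c$ be the set of $t$ with $q_t$ in cell $c$. The cell is covered by the $Q_t$ with $t\in I_c$ and one following index. By (9) and (F2),

$$
\mu(\text{cell }c)\le(Z(I_c)+1)\sup_{\text{cell }c}\tilde h .
$$

Dividing by the supremum and summing with (F3) gives $\int_{q_*}^{1-\varepsilon}\xi''/\tilde h\le(1+o(1))Z$. By Cauchy–Schwarz and (8),

$$
\liminf Z\Gamma\ge\Big(\int_{q_*}^{1-\varepsilon}\sqrt{\zeta\xi''}\Big)^2-\varepsilon\int_{q_*}^1\zeta .
$$

Now let $\varepsilon\to0$.

**Upper bound in (c).** Fix a Lipschitz function $\rho$ with $\rho(0)=0$, $\rho>0$ on $(0,1]$ and $\int_{q_*}^1\xi''/\rho<1$. Put $r=\bar r-\rho/Z$, which is increasing for large $Z$.

Choose $q_-\in(0,q_*)$ and a fixed partition of $[q_-,1]$ into cells such that

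$$
\sum_c\frac{\mu(\text{cell }c)}{\min_{\text{cell }c}\rho}<1 .
$$

Give cell $c$ the allowance $\lambda_c=\min_{\text{cell }c}\rho/Z$. Add a first cell $[0,q_-]$ with allowance $\min_{[0,q_-]}(\xi'-\bar r)>0$. Then $\xi'-r\ge\lambda_c$ on each cell.

Keep $q_t=0$ for $t<W$. Cut the following indices into consecutive intervals $I_c$ with

$$
\sum_{t\in I_c}z_t\ge\mu(\text{cell }c)/\lambda_c+W .
$$

This is possible for large $Z$, because $z_t\le1$ and the total required is at most $(1-\delta)Z+O(W)$ for a fixed $\delta>0$.

On $I_c$, take a maximizer for $Z(I_c)$ and set its last $W$ entries to zero. By (F2), it can be scaled by a factor at most $\lambda_c$ to have sum $\mu(\text{cell }c)$. Use it as $(v_t)_{t\in I_c}$, and keep $q_t=1$ after the last interval.

During $I_c$, the point $q_t$ crosses cell $c$ and (7) is at most $\lambda_c$. Therefore (5) applies, and

$$
\Gamma\le\frac1Z\Big(\omega(1)\rho(1)+\int_{q_*}^1\zeta\rho\Big)+O(Z^{-2}).
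$$

Take $\rho$ proportional to $\sqrt{\xi''/\zeta}$ on $[q_*,1]$, with $\int\xi''/\rho$ just below one. Then $\int\zeta\rho$ is arbitrarily close to $\kappa_\xi$. Finally, lower $\rho$ linearly to the value $\varepsilon$ on $[1-\varepsilon^2,1]$. This changes $\int\xi''/\rho$ by $O(\varepsilon)$ and makes the boundary term $O(\varepsilon)$. Hence $\limsup Z\Gamma\le\kappa_\xi$. ∎

### B.4 Proof of Theorem 3

**(a)** Extend any schedule by $\lceil N/C\rceil-1$ rounds, and extend $z$ by zeros. It remains feasible by (F1). A window of $j$ rounds contains at most $jC$ clients. Summing all the constraints therefore gives

$$
\Lambda Z\le T+\lceil N/C\rceil . \tag{10}
$$

The lower bound follows from Theorem 2(b).

In Algorithm 2 the stage cohorts form a chain under inclusion. If $K_{i+1}$ is contained in $K_{i+2}\cup\dots\cup K_t$, then $L_{i,t}-L_{i+1,t}=0$. Otherwise $K_{i+1}$ contains that union, and the difference is a combination of the losses in $K_{i+1}$. So $\hat g_t$ needs only $\nabla l_k(w_i)$ for $k\in K_{i+1}$.

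The $M=\lfloor T/2\rfloor$ stages take at most $M+\sum_{s=1}^H2^sM/(H2^s)=2M$ rounds. Every nonempty window contains $B_0$, and every window of at least $H2^s$ stages contains $B_s$. Since $2^s\epsilon_{2^sC}\le2\sum_{2^{s-1}<j\le2^s}\epsilon_{jC}$,

$$
\sum_{i\le t}e_{i,t}\le1+2H\epsilon_C+\sum_{s\ge1}H2^s\epsilon_{2^sC}\le2H\Lambda_{\rm ord}.
$$

The constant vector $1/(2H\Lambda_{\rm ord})$ is thus feasible, so

$$
Z\ge T/(4H\Lambda_{\rm ord}). \tag{11}
$$

Theorem 2(b) gives the stated gap. By (F1), (11) also holds for the underlying schedule of rounds.

For the ordering, write $e^*_m=\min_{|K|\le m}e(K)$. List minimizing sets for $m=C,2C,4C,\dots$, omitting repeated clients, and append any clients left over. Then $\epsilon_{jC}\le e^*_{2^sC}$ for $j\ge2^{s+1}-1$. Hence

$$
\Lambda_{\rm ord}\le1+\sum_{s\ge0}2^{s+1}e^*_{2^sC}\le4\Lambda .
$$

**(b)** By (F2), the maximum of $Z$ is subadditive in the number $T+1$ of indices. The limit exists by Fekete's lemma, and (10) and (11) bound it.

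Given a schedule, insert a pass over all clients after every $\lceil T^{1/4}\rceil$ rounds. This adds $O(T^{3/4})$ rounds. Setting $v=0$ at the new indices shows that neither $Z$ nor $A$ decreases, by (F1) and Lemma 3.

The new schedule has $W=O(T^{1/4})$. It also has $Z\ge T/W$, since a unit mass at every $W$-th index is feasible. So Theorem 2(c) applies to it.

Padding an arbitrary schedule in this way gives $\Gamma\ge(\kappa_\xi\nu^*-o(1))/T$. Padding a $Z$-maximizing schedule of length $T-O(T^{3/4})$ gives the matching upper bound.

**(c)** The variable $z_i$ depends only on $K_1,\dots,K_i$, so it is independent of $e_{i,t}$. Put $\bar e_j=\mathbb E\,e_{0,j}$. Taking expectations in (3) gives $\sum_{i\le t}\mathbb E[z_i]\,\bar e_{t-i}=1$. Summing over $t\le T$, and then over $t\le T+m$, yields

$$
\frac{T+1}{\nu_{\rm rand}}\le\mathbb EZ\le\frac{T+m+1}{\sum_{j\le m}\bar e_j}.
$$

Thus $\mathbb EZ/T\to1/\nu_{\rm rand}$. By (F2) and Kingman's subadditive ergodic theorem, $Z/T$ has the same limit almost surely. By Borel–Cantelli, $W=O(\log T)$ almost surely. Theorem 2(c) completes the proof. ∎

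### B.5 Proof of Proposition 4

**(a)** A round-robin window of $j$ rounds contains $\min(jC,N)$ clients. So the constant vector $1/\Lambda$ is feasible, which matches (10). For independent equal clients, $e(K)=1-|K|/N$. The two values are $\sum_{j<N/C}(1-jC/N)$ and $\sum_{j\ge0}(1-C/N)^j$.

**(b)** Here $e(K)=G\sum\pi_c^2$, summed over the groups that $K$ misses. Since $(1-\pi)^C\le1/(1+C\pi)$,

$$
\nu_{\rm rand}=\sum_c\frac{G\pi_c^2}{1-(1-\pi_c)^C}\le1+\frac GC .
$$

For the lower bound, suppose that group $c$ appears in $n_c$ rounds. These rounds cut the indices into $n_c+1$ runs. The window $(i,t]$ misses $c$ exactly when $i$ and $t$ lie in the same run. By (3) and Cauchy–Schwarz,

$$
Z=\sum_{i\le t}z_iz_te_{i,t}
\ge\frac{Z^2}2\sum_cG\pi_c^2\Big(\frac1{n_c+1}+\frac1{T+1}\Big)
\ge\frac{Z^2}2\Big(\frac G{CT+N}+\frac1{T+1}\Big).
$$

The last step uses $\sum_c(n_c+1)\le CT+N$. Let $T\to\infty$.

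**(c)** Take equal weights and $a_k=\bar a+\sqrt N\,s_k$, where the $s_k$ are unit vectors orthogonal to the unit vector $\bar a$. Let $s_2=-s_1$. Let $s_3,\dots,s_N$ form a centered regular simplex orthogonal to $s_1$. Then $e(\{1,2\})=0$, so $\nu^*=1$.

Suppose that $1\notin K$ and $|K|\le(N-2)/2$. The Gram matrix of $(s_k)_{k\in K}$ is then at least $I/2$. For coefficients $\lambda_k$ with sum $\sigma$,

$$
\Big\|\bar a-\sum_{k\in K}\lambda_ka_k\Big\|^2
\ge(1-\sigma)^2+\frac N2\sum_k\lambda_k^2
\ge(1-\sigma)^2+\sigma^2\ge\frac12 .
$$

For $j\le(N-2)/4$, the union of $j$ uniform pairs misses client 1 with probability at least $1/2$. So at least $(N-1)/4$ terms of $\nu_{\rm rand}$ are at least $1/4$. ∎
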